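\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\bi}{\vct{i}}
\newcommand{\bj}{\vct{j}}
\newcommand{\bx}{\vct{x}}
\newcommand{\bz}{\vct{z}}
\newcommand{\bv}{\vct{v}}
\newcommand{\btheta}{\vct{\theta}}
\newcommand{\FIM}{\mathcal I}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Cost of Fisher Information in the Poisson Canonical Polyadic Tensor Model: Algorithms and Nearly Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the cost of computing the expected Fisher information of the Poisson canonical polyadic (PCP) model can be reduced. Above rank one, the known formula visits every cell of the tensor. Under the Strong Exponential Time Hypothesis (SETH) this is essentially optimal in general: for every order $P\ge3$ and $\delta>0$, no algorithm approximates one Cram\'er--Rao bound of a rank $R$ model with mode sizes at most $N$ within a factor of two in time $N^{P-\delta}\poly(R)$. We give a randomized algorithm whose cost depends on dynamic range instead. It approximates the Fisher information to small relative error in every direction. Let $\Lambda$ be the sum of the logarithmic dynamic ranges of the factor matrices. Up to polynomial factors, and logarithmic factors in the exponent, the algorithm takes time $2^{\Lambda^{2/3}}$, and the power $2/3$ is optimal under the Exponential Time Hypothesis. If the latent Poisson means have logarithmic dynamic range $L$, it takes time $(1+L)^{R-1}$ times a polynomial at each fixed rank $R\ge2$, and the power $R-1$ is optimal under SETH. Both hypotheses are assumed for randomized algorithms. For formulas that replace the reciprocal parameter tensor by a low-rank tensor, we prove lower bounds with the same two powers unconditionally.
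\end{abstract}

\section{Introduction}\label{sec:intro}

This work gives upper and lower bounds on the time needed to compute the expected Fisher information of the Poisson canonical polyadic (PCP) model and the Cram\'er--Rao bounds that it determines. We first recall the model and describe the computational problem.

In the PCP model of order $P$ and rank $R$, one observes an $N_1\times\dots\times N_P$ tensor of independent Poisson counts. The count in cell $\bi=(i_1,\dots,i_P)$ has mean
\begin{equation}\label{eq:model}
m_{\bi}=\sum_{r=1}^R\mu_{r,\bi},\qquad \mu_{r,\bi}=\prod_{p=1}^P\mat A_p(i_p,r).
\end{equation}
The parameter $\btheta$ lists the entries of the positive factor matrices $\mat A_p$, and the $m_{\bi}$ form the parameter tensor $\ten M$. Llosa-Vite, Dunlavy, Lehoucq, L\'opez and Prasadan~\cite{LDLLP} regard the $\mu_{r,\bi}$ as means of latent counts. From this formulation they derive the expected Fisher information, which can be written as
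\begin{equation}\label{eq:fim}
\FIM(\btheta)=\sum_{\bi}\frac{\nabla m_{\bi}\,\nabla m_{\bi}^\top}{m_{\bi}}.
\end{equation}
For $R=1$ they obtain a closed form. For $R>1$ their expression \cite[Theorem~3]{LDLLP} contracts the dense tensor $\ten M^{*-1}$ of reciprocals $1/m_{\bi}$, so it takes at least $\prod_pN_p$ operations. The loglikelihood and the observed information, by contrast, need only the factor matrices and the nonzero counts. We ask whether the dense sum can be avoided.

To be useful for inference, an approximation must be accurate in the directions where the information is small. We call $\widetilde\FIM$ an \emph{$\varepsilon$-approximation} if $(1-\varepsilon)\FIM\preceq\widetilde\FIM\preceq(1+\varepsilon)\FIM$. Such a matrix determines every Cram\'er--Rao bound to small relative error. Our lower bounds hold already for one of them,
\begin{equation}\label{eq:crb}
V(\btheta)=\Big(\min\big\{\bv^\top\FIM(\btheta)\bv:\ \nabla\psi^\top\bv=1\big\}\Big)^{-1},
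\qquad \psi(\btheta)=\ln\frac{\mat A_1(1,1)}{\mat A_1(2,1)}.
\end{equation}
This is the Cram\'er--Rao bound for the log-ratio of two entries of a factor column. It equals $\nabla\psi^\top\FIM^{\dagger}\nabla\psi$ whenever it is finite.

We measure cost in terms of the input length $S$ and two dynamic ranges, the \emph{factor range} $\Lambda$ and the \emph{latent range} $L$:
\begin{equation}\label{eq:ranges}
\Lambda=\sum_{p=1}^P\Lambda_p,\quad
\Lambda_p=\log\frac{\max_{i,r}\mat A_p(i,r)}{\min_{i,r}\mat A_p(i,r)},
\qquad
L=\log\frac{\max_{r,\bi}\mu_{r,\bi}}{\min_{r,\bi}\mu_{r,\bi}}\le\Lambda .
\end{equation}
Put $E(\Lambda,S)=\min\{\Lambda,(\Lambda\log S)^{2/3}\}$. The table summarizes our results for $R\ge2$. Factors polynomial in $S$ and $1/\varepsilon$ are omitted from the last three rows, and $\delta>0$ is arbitrary. The hypotheses ETH and SETH are stated in Section~\ref{sec:notation}.

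\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Parameters & Time achieved & Time ruled out & Hypothesis\\
\hline
$N_p\le N$, fixed $P\ge3$ & $N^P\poly(R)$ operations \cite{LDLLP} & $N^{P-\delta}\poly(R)$ & SETH\\
$\Lambda$ and $S$ & $2^{O(E)}$ & $2^{E/\log^{O(1)}E}$ & ETH\\
$L$ and $R$ & $(1+L/R)^{O(R)}$ & $(1+L/R)^{o(R)}$ & ETH\\
$L$, fixed $R$ & $(1+L)^{R-1}$ & $(1+L)^{R-1-\delta}$ & SETH\\
\hline
\end{tabular}
\end{center}

The upper bounds need no assumption on identifiability or conditioning. For example, if all factor entries lie in a fixed interval $[1,\kappa]$, the cost falls from $\prod_pN_p$ to $2^{O((P\log S)^{2/3})}$ times a polynomial. The lower bounds in the table hold for models whose Fisher information has the rank predicted in \cite[Conjecture~1]{LDLLP}. Those in the second and third rows hold across the joint growth rates of the two parameters, under the mild conditions of Theorems~\ref{thm:range} and~\ref{thm:rank}.

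Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:lower} proves the lower bounds, ending with unconditional ones for low-rank replacements of $\ten M^{*-1}$. Section~\ref{sec:discussion} describes what remains open, and the appendix accounts for the bit complexity of the algorithm.

\subsection{Related work and contributions}

Under white Gaussian noise the denominators in \eqref{eq:fim} are constant. The sum then factors into Gram matrices, and Cram\'er--Rao bounds take polynomially many arithmetic operations \cite{LS01,TPK13}. For Poisson data the closest works are \cite{LDLLP} and that of L\'opez et al.~\cite{LPLLD}, who obtain Cram\'er--Rao bounds at ranks above one by evaluating the dense formula. We know of no earlier lower bound for this computation. The hardness result of Conlon et al.~\cite{Conlon} concerns a different question, the attainability of a quantum bound that is itself easy to compute.

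Our algorithm uses sampling by leverage scores \cite{SS11}, which is an established tool for least-squares CP fitting \cite{LK22,BMMGBD23}. Scores that ignore the weights $1/m_{\bi}$ are guaranteed to be accurate only up to the factor $\max m_{\bi}/\min m_{\bi}$, which can be $2^\Lambda$. We instead sample within groups of partial indices that assign similar odds to the latent components. Merging similar likelihood ratios one coordinate at a time is the idea behind the total variation algorithm of Feng, Liu and Liu~\cite{FLL24}. We count the groups with Maurey's empirical method \cite{Pisier}.

The reductions adapt three known devices: the splitting of variables in the orthogonal vectors reduction \cite{Williams}, which has also been applied to kernel sums \cite{BIS17}; the Hadamard amplification used by Charikar, Newman and Nikolov for discrepancy \cite{CNN11}; and the consistency check of Abboud, Bringmann, Hermelin and Shabtay for subset sum \cite{ABHS}, which rests on Behrend's construction \cite{Behrend}. Our contributions are the algorithm, the transfer of hardness to the inverse of the Fisher information, and the agreement of the resulting exponents.

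\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base two, and $\preceq$ for the positive semidefinite order. The number of parameters is $D=R\sum_pN_p$. A model of order $P\ge3$ is \emph{regular} if $\FIM$ has rank $D-R(P-1)$, so that its null space contains only rescalings of the factor columns. A function on a product of finite sets is \emph{additive} if it has the form $y(\bx)=y_0+\sum_py_p(x_p)$.

We differentiate with respect to the natural logarithms of the factor entries. This multiplies $\FIM$ on both sides by $\diag(\btheta)$, which affects neither $V$ nor the quality of an approximation. The gradient of $m_{\bi}$ is then the vector $\vct f_{\bi}\in\mathbb R^D$ with entries $\vct f_{\bi}(p,j,r)=\mu_{r,\bi}\,1\{i_p=j\}$.

Factor entries are given as floating-point numbers $a2^e$, with integers $a\ge1$ and $e$ written in binary. Their total length is $S\ge D$. Time counts bit operations, and $\poly$ denotes a polynomial of absolute degree in the upper bounds and any polynomial in the lower bounds. Algorithms may be randomized and must succeed with probability at least $2/3$.

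The \emph{Exponential Time Hypothesis} (ETH) says that, for some $\sigma>0$, no algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\sigma\nu})$. The \emph{strong} hypothesis (SETH) says that for every $\eta>0$ there is a $k$ such that no algorithm solves $k$-SAT in time $O(2^{(1-\eta)\nu})$ \cite{IP01}. We use three published results.

\begin{itemize}
\item \emph{Sparsification} \cite{IPZ01,IP01}. For all $k$ and $\eta>0$ there is a $\Delta$ with the following property. In time $2^{\eta\nu}\poly(\nu)$, a $k$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas in which each variable occurs in at most $\Delta$ clauses.
\item \emph{Short probabilistically checkable proofs} \cite{Dinur}, with the degree reduction of \cite{PY91}. There are constants $\xi>0$ and $\Delta$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas with $\nu\log^{O(1)}\nu$ clauses, each variable occurring in at most $\Delta$ of them. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least a fraction $\xi$ of the output clauses.
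\item \emph{Matrix Chernoff inequality} \cite{Tropp}. Let $\mat Z_a$ be independent random positive semidefinite $D\times D$ matrices, let $\mat\Sigma=\sum_a\mathbb E\mat Z_a$, and suppose that $\mat Z_a\preceq\eta\mat\Sigma$ always. For $0<\varepsilon<1$, the sum $\sum_a\mat Z_a$ fails to be an $\varepsilon$-approximation of $\mat\Sigma$ with probability at most $2D\exp(-\varepsilon^2/(3\eta))$.
\end{itemize}

\section{Computing the Fisher Information}\label{sec:upper}

In this section we replace the sum \eqref{eq:fim} by a short weighted sum, which we build one mode at a time. Section~\ref{sec:sampling} bounds its length in terms of a covering number, and Section~\ref{sec:groups} estimates that number.

\subsection{Sampling one mode at a time}\label{sec:sampling}

A \emph{prefix} is a partial index $\bi=(i_1,\dots,i_p)$, and a \emph{suffix} $\bj=(i_{p+1},\dots,i_P)$ completes it to a cell $\bi\bj$. We define $\mu_{r,\bi}$ and $\mu_{r,\bj}$ by taking the product in \eqref{eq:model} over the modes present, so that $\mu_{r,\bi\bj}=\mu_{r,\bi}\mu_{r,\bj}$. The \emph{log-odds vector} of a prefix is
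\[
\vct o(\bi)=\big(\log(\mu_{r,\bi}/\mu_{1,\bi})\big)_{r\in[R]}.
\]
For a complete index, this vector determines the multinomial probabilities of the E-step in \cite[Lemma~1]{LDLLP}. Distances and diameters for prefixes of equal length refer to $\|\vct o(\bi)-\vct o(\bi')\|_\infty$.

\begin{lemma}\label{lem:sampling}
Let $g\ge1$ be an integer and $0<\varepsilon<1$. Suppose we have a rule that splits any set of prefixes of equal length into at most $K$ groups of diameter at most $g$. Then, with probability at least $9/10$, we can compute an $\varepsilon$-approximation $\widetilde\FIM$ of $\FIM$ and the value of \eqref{eq:crb} for $\widetilde\FIM$. The rule is applied $P$ times, to sets of expected size $K2^g\poly(S,1/\varepsilon)$. The remaining expected time is $(K2^g+L)\poly(S,g,1/\varepsilon)$.
\end{lemma}

\begin{proof}
For a list $W$ of prefixes of equal length with positive weights $w_{\bi}$, define
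\[
\FIM[W]=\sum_{\bi\in W}\mat Y_{\bi},\qquad
\mat Y_{\bi}=w_{\bi}\sum_{\bj}\frac{\vct f_{\bi\bj}\vct f_{\bi\bj}^\top}{m_{\bi\bj}},
\]
where $\bj$ runs over all suffixes. These matrices are used only in the analysis. We start from the empty prefix with weight one, for which $\FIM[W]=\FIM$. At stage $p$ we extend every prefix in all $N_p$ ways and keep its weight, which leaves $\FIM[W]$ unchanged. We then shorten the list as follows.

For a prefix $\bi$ of length $p$, let $\vct\phi_{\bi}$ be the vector with entries $\mu_{r,\bi}1\{i_q=j\}$ for $q\le p$, $j\in[N_q]$ and $r\in[R]$. Each $\mu_{r,\bi}$ is the sum of the entries of $\vct\phi_{\bi}$ with $q=1$ and that value of $r$. Hence $\vct f_{\bi\bj}=\mat T_{\bj}\vct\phi_{\bi}$ for a matrix $\mat T_{\bj}$ that does not depend on $\bi$. With $\bz_{\bi}=(w_{\bi}/\mu_{1,\bi})^{1/2}\vct\phi_{\bi}$, we obtain
\[
\mat Y_{\bi}=\sum_{\bj}\frac{\mat T_{\bj}\bz_{\bi}\bz_{\bi}^\top\mat T_{\bj}^\top}{\rho_{\bj}(\bi)},
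\qquad
\rho_{\bj}(\bi)=\sum_{r}\frac{\mu_{r,\bi}}{\mu_{1,\bi}}\,\mu_{r,\bj}.
\]
Split the list by the rule and fix a group $\Gamma$. Let $\rho_{\bj}^*$ be the minimum of $\rho_{\bj}$ on $\Gamma$. Because all terms of $\rho_{\bj}$ are positive, $\rho_{\bj}\le2^g\rho_{\bj}^*$ on $\Gamma$ for every suffix $\bj$.

Put $\mat H=\sum_{\bi\in\Gamma}\bz_{\bi}\bz_{\bi}^\top$. The leverage scores $\tau_{\bi}=\bz_{\bi}^\top\mat H^\dagger\bz_{\bi}$ sum to at most $D$ and satisfy $\bz_{\bi}\bz_{\bi}^\top\preceq\tau_{\bi}\mat H$. Therefore
\begin{equation}\label{eq:dominate}
\mat Y_{\bi}\preceq\tau_{\bi}\sum_{\bj}\frac{\mat T_{\bj}\mat H\mat T_{\bj}^\top}{\rho_{\bj}^*}
\preceq2^g\tau_{\bi}\sum_{\bi'\in\Gamma}\mat Y_{\bi'}
\preceq2^g\tau_{\bi}\,\FIM[W].
\end{equation}
The scores do not involve any suffix. Appendix~\ref{app:bits} computes, in time $|\Gamma|\poly(S,g)$, numbers $\hat\tau_{\bi}\ge\max\{\tau_{\bi},1/|\Gamma|\}$ whose sum over $\Gamma$ is at most $4(D+1)$.

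Set $\varepsilon'=\varepsilon/(2P+2)$ and $\eta=\varepsilon'^2/(3\lceil\ln(20DP)\rceil)$. Let $\pi_{\bi}$ be $\min\{1,2^g\hat\tau_{\bi}/\eta\}$, rounded up to a power of two. Keep each prefix independently with probability $\pi_{\bi}$, and divide the weight of a kept prefix by $\pi_{\bi}$. The matrix of the new list has expectation $\FIM[W]$. By \eqref{eq:dominate}, its terms with $\pi_{\bi}<1$ are at most $\eta\FIM[W]$. The other terms are deterministic and can be cut into pieces that obey the same bound. By the matrix Chernoff inequality, the new matrix is an $\varepsilon'$-approximation of $\FIM[W]$ except with probability $1/(10P)$. The expected length of the new list is at most $8K2^g(D+1)/\eta$, whatever the previous list was.

After stage $P$ the list consists of cells. We round each scalar $w_{\bi}/m_{\bi}$ to relative precision $\varepsilon'$ and return the corresponding sum of the matrices $\vct f_{\bi}\vct f_{\bi}^\top$. This is an $\varepsilon$-approximation when all stages succeed, since $(1+\varepsilon')^{P+1}\le1+\varepsilon$ and $(1-\varepsilon')^{P+1}\ge1-\varepsilon$. Appendix~\ref{app:bits} bounds the cost of forming this sum and evaluating \eqref{eq:crb}.
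\end{proof}

\subsection{Counting the groups}\label{sec:groups}

A larger diameter gives fewer groups but more samples from each. We balance the two effects using two different bounds on the number of groups.

\begin{theorem}\label{thm:upper}
For every PCP model with $R\ge2$ and every $0<\varepsilon<1$, a randomized algorithm computes an $\varepsilon$-approximation of $\FIM$, and a value between $V/(1+\varepsilon)$ and $V/(1-\varepsilon)$, within either of the time bounds
\begin{gather}
2^{O(E(\Lambda,S))}\poly(S,1/\varepsilon),\label{eq:up1}\\
\min\big\{4^L,\ 4^R(1+L/R)^{R-1}\big\}\poly(S,1/\varepsilon).\label{eq:up2}
\end{gather}
The minimum in \eqref{eq:up2} is at most $(1+L/R)^{3R}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:sampling} and stop after ten times the bound on the expected time. The probability of success is then at least $4/5$.

On complete cells, each coordinate of $\vct o$ lies in $[-L,L]$. Appending a fixed suffix shows that on prefixes of a given length each coordinate lies in an interval of length $2L$. We may therefore use one group and $g=\lfloor2L\rfloor+1$. Alternatively, since the first coordinate of $\vct o$ is zero, we may sort the prefixes into the cubes of a grid of side $g=R$ in $\mathbb R^{R-1}$. This gives $K\le(2+2L/R)^{R-1}$. The two choices prove \eqref{eq:up2}; the first is needed only when $L=O(R)$, so $g=O(S)$ in both. For the last claim, use $2^L\le(1+L/R)^R$ if $L\le R$ and $2\le1+L/R$ otherwise.

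Since $L\le\Lambda$, the bound \eqref{eq:up2} implies \eqref{eq:up1} when $E=\Lambda$. In the other case, observe that
\[
\vct o(\bi)=\sum_{q\le p}\vct o_q(i_q),\qquad
\vct o_q(j)=\Big(\log\frac{\mat A_q(j,r)}{\mat A_q(j,1)}\Big)_{r\in[R]},\qquad
\|\vct o_q(j)\|_\infty\le\Lambda_q.
\]
Thus $\vct o(\bi)/\Lambda$ is a convex combination of zero and the vectors $\vct o_q(j)/\Lambda_q$ with $\Lambda_q>0$. These are at most $S+1$ fixed points of $[-1,1]^R$. Draw
\[
s=\lceil32\Lambda^2\ln(4R)/g^2\rceil
\]
of them independently, with the coefficients of the combination as probabilities. By Hoeffding's inequality, $\Lambda$ times their average differs from $\vct o(\bi)$ by more than $g/4$ in some coordinate with probability at most $2R\exp(-sg^2/(32\Lambda^2))\le1/2$. So all log-odds vectors are covered by $(S+1)^s$ balls of radius $g/4$.

Now form groups greedily: assign a prefix to an existing center within distance $g/2$, or make it a new center if there is none. Each of the balls contains at most one center, so $K\le(S+1)^s$. The rule makes at most $K$ comparisons per prefix. Taking $g=2\lceil(\Lambda\log S)^{2/3}\rceil$ gives $\log K=O(g+\log S)$, which proves \eqref{eq:up1}.
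\end{proof}

\section{Lower Bounds}\label{sec:lower}

Hardness of the entries of $\FIM$ would not by itself imply hardness of a Cram\'er--Rao bound, because the information in those entries might be absorbed by nuisance parameters. We remove this difficulty first, and then treat the dimensions, the factor range and the rank in turn.

\subsection{Removing the nuisance components}

Consider a \emph{base model} with positive factor matrices $\mat B_1,\dots,\mat B_P$, where $P\ge3$ and $\mat B_1$ has at least two rows. Denote its cells by $\bx$ and its means by $\mu_r(\bx)$ and $m(\bx)$. If components $2,\dots,R$ were known, the information about $\psi$ would be
\begin{equation}\label{eq:known}
\mathcal C=\min\Big\{\sum_{\bx}\omega(\bx)U(\bx)^2:\ U(\bx)=\sum_pu_p(x_p),\ u_1(1)-u_1(2)=1\Big\},
\qquad\omega=\frac{\mu_1^2}{m}.
\end{equation}
Let $\mat G=\mat I_R+\vct 1\vct 1^\top$. The \emph{lift} of the base model has factor matrices
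\[
\mat A_p\big((x,j),r\big)=\mat B_p(x,r)\,\mat G(j,r)\quad(p\le3,\ j\in[R]),
\qquad\mat A_p=\mat B_p\quad(p>3),
\]
where the rows $(1,1)$ and $(2,1)$ of $\mat A_1$ are listed first. The lift is an ordinary PCP model of the same order and rank, and all of its factor entries are treated as unknown.

\begin{lemma}\label{lem:lift}
The lift is regular, and it satisfies $1/(64R^3\mathcal C)\le V\le2/\mathcal C$.
\end{lemma}

\begin{proof}
Each base cell is replaced by $R^3$ cells, in which every latent mean is multiplied by a number in $[1,8]$. Take a minimizer in \eqref{eq:known}. Let $\bv$ change the logarithms of the first component by $u_p(x_p)$ and leave the other components fixed. Then $\nabla\psi^\top\bv=1$ and $\bv^\top\FIM\bv\le64R^3\mathcal C$, which is the lower bound.

For the upper bound, let $\bv$ be any direction with $\nabla\psi^\top\bv=1$, and let $\dot m$ be the derivative of the lifted tensor in that direction. The vector $\vct h=\vct e_1-\vct 1/(R+1)$ satisfies $\vct h^\top\mat G=\vct e_1^\top$ and $\|\vct h\|_2\le1$. Fix a base cell $\bx$, and consider the cells
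\[
\bi(j,k)=\big((x_1,1),(x_2,j),(x_3,k),x_4,\dots,x_P\big),\qquad j,k\in[R].
\]
Sum the means of these cells with coefficients $h_jh_k$. A component $r\ne1$ contributes a product in which the factors of modes 2 and 3 both vanish, so its derivative is zero. The first component gives
\[
\sum_{j,k}h_jh_k\,\dot m_{\bi(j,k)}=2\mu_1(\bx)U(\bx),\qquad U(\bx)=\sum_pu_p(x_p).
\]
Here $u_1(x)=\bv(1,(x,1),1)$, $u_p(x)=\sum_jh_j\mat G(j,1)\bv(p,(x,j),1)$ for $p=2,3$, and $u_p(x)=\bv(p,x,1)$ for $p>3$. In particular, $u_1(1)-u_1(2)=1$. Since $\sum_{j,k}h_j^2h_k^2m_{\bi(j,k)}\le8m(\bx)$, the Cauchy--Schwarz inequality gives
\[
\sum_{j,k}\frac{\dot m_{\bi(j,k)}^2}{m_{\bi(j,k)}}\ge\frac{4\mu_1(\bx)^2U(\bx)^2}{8m(\bx)}=\frac12\,\omega(\bx)U(\bx)^2 .
\]
Summing over $\bx$ shows that $\bv^\top\FIM\bv\ge\mathcal C/2$.

For regularity, suppose that $\dot m=0$, and fix $p$ and $r$. The matrices $\mat A_1,\mat A_2,\mat A_3$ have full column rank because $\mat G$ is invertible. Choose two of these three modes other than $p$, and contract each with a vector dual to column $r$. As above, only component $r$ survives. Dividing by its positive factors shows that $\sum_q\bv(q,i_q,r)$, summed over the uncontracted modes, is constant. Hence $\bv(p,\cdot,r)$ is a constant $c_{p,r}$. The $R$ rank one terms are linearly independent, so $\sum_pc_{p,r}=0$ for each $r$. The null space of $\FIM$ thus consists exactly of the rescalings.
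\end{proof}

The weight $\omega$ can be the reciprocal of any sum of $R$ positive rank one tensors. This lets us encode a system of $R$ additive equations without spending an extra component.

\begin{lemma}\label{lem:encode}
Let $y_r(\bx)=y_{r,0}+\sum_{p=1}^Jy_{r,p}(x_p)$, $r\in[R]$, be additive functions with integer terms on a finite product set $\Omega$. Let $\gamma\ge\log|\Omega|+4\log R+10$. Suppose that one of the following holds:
\begin{itemize}
\item[(yes)] some $\bx\in\Omega$ has $y_r(\bx)=0$ for all $r$;
\item[(no)] every $\bx\in\Omega$ has $\max_ry_r(\bx)\ge\gamma$.
\end{itemize}
From the tables of the terms $y_{r,p}$ we can construct in polynomial time a regular model of rank $R$ such that approximating $V$ within a factor of two decides which case holds. Its ranges satisfy
\[
L\le3+6\max_{r,\bx}|y_r(\bx)|,\qquad\Lambda\le3+6\sum_{p=0}^J\max_r\|y_{r,p}\|_\infty .
\]
\end{lemma}

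\begin{proof}
Let $\mat B_1$ have two equal rows with entries $2^{y_{r,0}-2y_{1,0}}$, and let $\mat B_2$ and $\mat B_3$ each be one row of ones. Set $\mat B_{p+3}(x,r)=2^{y_{r,p}(x)-2y_{1,p}(x)}$ for $p\in[J]$. We use the lift of this model. Its ranges obey the stated bounds, because lifting multiplies the entries of three matrices by one or two.

In the base model $\mu_r=2^{y_r-2y_1}$, so $\omega=1/\sum_r2^{y_r}$, whichever row of $\mat B_1$ is used. Put $Z=\sum_{\bx\in\Omega}\omega(\bx)$. Two numbers that differ by one have squares summing to at least $1/2$, with equality at $\pm1/2$. Hence $\mathcal C=Z/2$.

In the first case $Z\ge1/R$, and Lemma~\ref{lem:lift} gives $V\le4R$. In the second case $Z\le|\Omega|2^{-\gamma}$, and it gives $V\ge2^\gamma/(32R^3|\Omega|)\ge32R$.
\end{proof}

\subsection{Dependence on the dimensions}

Our first lower bound says that the exponent $P$ in the cost of the dense formula is optimal, already at logarithmic rank and with polynomially bounded entries.

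\begin{theorem}\label{thm:dimension}
Assume SETH. For every $P\ge3$ and $\delta>0$ there is a constant $C$ with the following property. Consider regular models of order $P$ with $N_p\le N$ and $R\le C\log N$ whose factor entries are powers of two in $[N^{-C},N^C]$. On this class, no algorithm running in time $O(N^{P-\delta})$ approximates $V$ within a factor of two. The same holds for approximating all entries of $\FIM$ within a factor of two.
\end{theorem}

\begin{proof}
We may assume that $\delta<1$. Put $\eta=\delta/(3P)$, take $k$ from SETH, and sparsify a $k$-CNF formula on $\nu$ variables. Consider one resulting formula, which has $O(\nu)$ clauses. Divide the variables into $P$ nearly equal sets, and index mode $p$ by the assignments to the $p$th set. Give modes 1 and 2 an additional index $\star$. In mode 1, list some assignment $x_1^0$ first and $\star$ second.

Let $\kappa=4^\nu$. The base model has the following $R=O(\nu)$ components.
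\begin{itemize}
\item The first component is identically one.
\item Each clause has a component equal to $\kappa\prod_pb_p(x_p)$. Here $b_p(x_p)=1/\kappa$ if $x_p=\star$ or $x_p$ satisfies the clause, and $b_p(x_p)=1$ otherwise.
\item The last component is $\kappa\,b(x_1)b(x_2)$, where $b(\star)=1$ and $b=1/\kappa$ elsewhere.
\end{itemize}
Call a cell \emph{clear} if it contains exactly one $\star$ or is a satisfying assignment. In a clear cell all components are at most one, so $\omega\ge1/R$. In any other cell some component equals $\kappa$, so $\omega\le1/\kappa$.

Suppose that $(x_1,x_2,\bz)$ is a satisfying assignment. Every $U$ admitted in \eqref{eq:known} obeys
\[
1=U(x_1^0,\star,\bz)-U(x_1,\star,\bz)+U(x_1,x_2,\bz)-U(\star,x_2,\bz).
\]
All four cells are clear, and $|U|\ge1/4$ in one of them. Hence $\mathcal C\ge1/(16R)$, and the lift has $V\le32R$.

Suppose instead that the formula is unsatisfiable. The function $U(\bx)=1\{x_1\ne\star\}-1\{x_2=\star\}$ is admitted and vanishes in every clear cell. There are at most $2^{\nu+2}$ cells, so $\mathcal C\le2^{2-\nu}$, and the lift has $V\ge2^\nu/(256R^3)$. For large $\nu$, a factor-two approximation separates the cases.

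The entries of $\FIM$ also separate them. For assignments $x_1$ and $x_2$, consider the entry that pairs $\mat A_1((x_1,1),1)$ with $\mat A_2((x_2,1),1)$. It lies between $1/8$ and $64R$ times $\sum_{\bz}\omega(x_1,x_2,\bz)$. One of these entries is at least $1/(8R)$ in the satisfiable case, and all are at most $64R\,2^{-\nu}$ otherwise.

We can take $N=O(\nu2^{\nu/P})$, and the lift then belongs to the stated class for a suitable $C$. Running the supposed algorithm on all sparsified formulas takes time $2^{(\eta+1-\delta/P)\nu}\poly(\nu)=2^{(1-2\eta)\nu}\poly(\nu)$. This contradicts SETH.
\end{proof}

Logarithmic rank is the right scale here. If $L=O(\log N)$ and $R=o(\log N)$, then \eqref{eq:up2} is $N^{o(1)}\poly(S,1/\varepsilon)$, and the degree of the polynomial does not depend on $P$.

\subsection{Dependence on the factor range}

To encode $n$ Boolean variables, Lemma~\ref{lem:encode} needs a gap $\gamma$ of order $n$. If one variable could create that gap, $n$ modes would have a factor range of order $n^2$. Hadamard matrices let many violated equations create the gap together, which lowers the range to order $n^{3/2}$. This matches the power $2/3$ in Theorem~\ref{thm:upper}.

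\begin{theorem}\label{thm:range}
Assume ETH. There is a constant $c$ with the following property. Let $\Lambda(n)$ and $S(n)$ be integer sequences, computable in time polynomial in $n$, such that for all large $n$
\[
n^c\le S(n)\le2^{n/\log^cn}\qquad\text{and}\qquad E(\Lambda(n),S(n))\ge n .
\]
Then no algorithm approximates $V$ within a factor of two, in time $O(2^{n/\log^cn})$, on all regular models with $\Lambda\le\Lambda(n)$ and $S\le S(n)$. In particular, for $0<\delta<2/3$, no algorithm does so on all regular models in time $2^{O(\Lambda^{2/3-\delta})}\poly(S)$.
\end{theorem}

\begin{proof}
By sparsification, ETH rules out time $2^{o(\nu)}$ for 3-CNF formulas with $\nu$ clauses. Apply the short-proof reduction of Section~\ref{sec:notation} to such a formula. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equation
\[
\ell_1+\ell_2+\ell_3-1-z-z'=0,
\]
where $z$ and $z'$ are new Boolean variables. We call the left side the \emph{residual}. The system has $n_0\le\nu\log^{O(1)}\nu$ variables and at least $n_0/5$ equations. Each equation has at most five variables, and each variable occurs in at most $\Delta$ equations. Either the system has a Boolean solution, or every assignment leaves a nonzero integer residual in at least $\xi n_0/5$ equations. Choose an integer $n$ of order $\nu\log^{c_1}\nu$, with a constant $c_1$ so large that $n_0\le n/\log n$.

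\emph{Modes.} Let $1\le a\le n_0$ be an integer. Divide the variables into $J=\lceil n_0/a\rceil$ sets of at most $a$ variables, and index a mode by the assignments to each set. Each equation shares a mode with fewer than $5\Delta a$ others. We can therefore color the equations with $5\Delta a$ colors so that equations of the same color share no mode. A color class has at most $J$ equations. In the unsatisfiable case, each assignment violates at least $\xi n_0/(25\Delta a)=\Omega(J)$ equations of some class.

\emph{Components.} Let $1\le t\le J$ be an integer, and let $b$ be the least power of two with $b\ge J/t$. Pad each class with trivial equations and divide it into $t$ blocks of $b$ equations. A \emph{test} consists of a color and, for each block of that color, a row of the $b\times b$ Hadamard matrix and a sign. Its value $T(\bx)$ is the sum, over the $t$ blocks, of the inner product of the signed row with the vector of residuals. There are $R=5\Delta a(2b)^t$ tests. Each test is additive, with constant term at most $2J$ in absolute value. Its term for any mode is at most five in absolute value, because that mode meets at most one equation of the color.

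At a solution all tests vanish. For $\vct e\in\mathbb R^b$, orthogonality of the rows $\vct h$ gives $\sum_{\vct h}\langle\vct h,\vct e\rangle^2=b\|\vct e\|_2^2$, and therefore
\begin{equation}\label{eq:hadamard}
\max_{\vct h}|\langle\vct h,\vct e\rangle|\ge\|\vct e\|_2\ge\|\vct e\|_1/\sqrt b .
\end{equation}
Rows and signs are chosen separately in each block. So in the unsatisfiable case, every $\bx$ has a test of value $\Omega(J/\sqrt b)=\Omega(\sqrt{Jt})$.

There are $2^{n_0}$ assignments, and $\log R=O(\log n_0+t\log(4J/t))=O(n_0)$. Lemma~\ref{lem:encode} thus applies to the tests after we multiply them by a suitable integer of order $n_0/\sqrt{Jt}\ge1$. It yields a regular model with
\begin{equation}\label{eq:rangebound}
\Lambda=O\big(n_0\sqrt{J/t}\big),\qquad S\le n^{O(1)}2^aR^2 .
\end{equation}

\emph{Parameters.} For a large constant $c_2$, set
\[
s=\lfloor(\log S(n))/c_2\rfloor,\qquad a=\min\{s,n_0\},\qquad t=\min\{J,\lceil s/\log n\rceil\}.
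\]
Then $S\le n^{O(1)}2^{O(s)}$ with absolute constants, so $S\le S(n)$ if $c_2$ and $c$ are large. If $t=J$, then \eqref{eq:rangebound} gives $\Lambda=O(n_0)=o(n)$. Otherwise $J>1$, so $a=s$, and $t\ge s/\log n$. In that case
\[
\Lambda=O\big(n_0^{3/2}\sqrt{\log n}/s\big)=o\big(n^{3/2}/\log S(n)\big).
\]
The hypothesis on $E$ says that $\Lambda(n)\ge n$ and $\Lambda(n)\ge n^{3/2}/\log S(n)$. Hence $\Lambda\le\Lambda(n)$ for large $n$ in both cases.

The construction takes time polynomial in $S(n)$. If $c>c_1$, the supposed algorithm would decide the formula in total time $2^{O(n/\log^cn)}=2^{o(\nu)}$, a contradiction. For the last assertion, take $c$ to be an integer, $S(n)=n^c$ and $\Lambda(n)=\lceil n^{3/2}\rceil$.
\end{proof}

\subsection{Dependence on the rank}

To obtain the exact power $R-1$, we need a system of equations that uses barely more than one bit for each Boolean variable. The next lemma is the construction of \cite{ABHS}, in the form that we need.

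\begin{lemma}\label{lem:behrend}
For all $k$, $\Delta$ and $\eta>0$ there is an integer $Q$ with the following property. Let a $k$-CNF formula have $\nu$ variables, each occurring in at most $\Delta$ clauses. In polynomial time we can construct additive functions $e_1,\dots,e_m$ with integer terms, on a product of $O(\nu)$ sets of bounded size, such that $|e_j|<Q$ and $Q^m=O(2^{(1+\eta)\nu})$. These functions have a common zero if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Fix integers $t\ge3$ and $a$, and put $q=\lceil(t2^a)^{1/(t-2)}\rceil$. Squared norms on $\{0,\dots,q-1\}^t$ take at most $tq^2$ values. Hence there is an injection $\varphi$ of $\{0,1\}^a$ into this grid whose image lies on a sphere.

Divide the variables into blocks of size $a$, padding the last block. Each block has a mode that selects an assignment $u$ to it. Each clause has a mode that selects a joint assignment, satisfying the clause, to the blocks that it meets. Suppose a block meets $\lambda\le\Delta a$ clauses, whose modes assign it $u_1,\dots,u_\lambda$. Impose the $t$ scalar equations
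\[
\varphi(u_1)+\dots+\varphi(u_\lambda)-\lambda\varphi(u)=0 .
\]
By strict convexity of the Euclidean ball, they hold exactly when all $u_j$ equal $u$. So the full system has a solution exactly when the formula is satisfiable.

There are $m=t\lceil\nu/a\rceil$ equations, with left sides smaller than $Q=2\Delta aq$ in absolute value. For fixed $t$, we have $Q^{t/a}\to2^{t/(t-2)}$ as $a\to\infty$. It remains to choose $t$ and then $a$ large enough.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $R(n)\ge2$ and $L(n)$ be integer sequences, computable in time polynomial in $n$, such that $R(n)$ is polynomially bounded and
\[
\big(1+L(n)/R(n)\big)^{R(n)-1}\ge2^n .
\]
Consider the task of approximating $V$ within a factor of two on regular models of rank $R(n)$ with $L\le L(n)$.
\begin{enumerate}
\item Under ETH, it cannot be done in time $2^{cn}\poly(S)$, for a constant $c>0$ that does not depend on the sequences.
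\item Under SETH, for each $\delta>0$ there is a constant $C_\delta$ such that it cannot be done in time $2^{(1-\delta)n}\poly(S)$ if $L(n)\ge C_\delta R(n)$ for all large $n$.
\end{enumerate}
In particular, under SETH, time $(1+L)^{R-1-\delta}\poly(S)$ is impossible for every fixed $R\ge2$ and $0<\delta<1$.
\end{theorem}

\begin{proof}
Fix $k$, a number $0<\eta\le1$ and an integer $h\ge1$. Implied constants may depend on these three. Sparsify a $k$-CNF formula on $\nu$ variables with parameter $\eta$, and apply Lemma~\ref{lem:behrend} to each resulting formula. We will take $n$ proportional to $\nu$. Write $R=R(n)$ and $B=L(n)/R$, so that
\begin{equation}\label{eq:budget}
n\le(R-1)\log(1+B).
\end{equation}

Divide the $R$ components into $\lceil R/(h+1)\rceil$ nonempty parts of size at most $h+1$, and mark one component in each part. The number of unmarked components is
\[
d=\lfloor Rh/(h+1)\rfloor\ge(R-1)h/(h+1).
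\]
Distribute $e_1,\dots,e_m$ among them, giving at most $\lceil m/d\rceil$ to each. If component $r$ receives $e_{j_0},e_{j_1},\dots$, put $F_r=\sum_lQ^le_{j_l}$. Since $|e_j|<Q$, this vanishes exactly when all of its digits do, and $|F_r|<Q^{\lceil m/d\rceil}$. For a marked component, let $F_r$ be minus the sum of the other functions in its part.

At a solution, every $F_r$ vanishes. At any other point, some part consists of integers that sum to zero and are not all zero, so $\max_rF_r\ge1$. Apply Lemma~\ref{lem:encode} to $y_r=\gamma F_r$, with an integer $\gamma=O(\nu+\log R)$. For large $\nu$ this gives a regular model of rank $R$, with $S$ polynomial in $\nu$ and
\begin{equation}\label{eq:latentbound}
L\le C_1\,\nu\,2^{(1+\eta)(1+1/h)\nu/(R-1)},
\end{equation}
where $C_1$ depends only on $k$, $\eta$ and $h$.

For the first statement, take $k=3$, $h=1$ and $\eta=\sigma/3$, where $\sigma\le1$ is the constant in ETH. Put $n=C_2\nu$ for an integer $C_2\ge\max\{8,2C_1\}$. By \eqref{eq:budget}, \eqref{eq:latentbound} and the inequality $\ln(1+B)\le B/\sqrt{1+B}$,
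\[
L\le(C_1/C_2)\,R\sqrt{1+B}\,\log(1+B)\le RB=L(n).
\]
With $c=\sigma/(3C_2)$, the supposed algorithm would solve 3-SAT in time $2^{2\sigma\nu/3}\poly(\nu)$. This contradicts ETH.

For the second statement, choose $\eta$ so small that $\eta+(1-\delta)(1+\eta)^3<1-\eta$. Take $k$ from SETH for this $\eta$, and put $h=\lceil1/\eta\rceil$ and $n=\lceil(1+\eta)^3\nu\rceil$. Now \eqref{eq:budget} and \eqref{eq:latentbound} give
\[
L\le C_1R\,(1+B)^{1/(1+\eta)}\log(1+B),
\]
which is at most $RB$ once $B$ exceeds a constant $C_\delta$. The total time $2^{\eta\nu+(1-\delta)n}\poly(\nu)$ then contradicts SETH.

For the final assertion, take $R(n)=R$ and $L(n)=R\lceil2^{n/(R-1)}\rceil$, and apply the second statement with $\delta/(R-1)$ in place of $\delta$.
\end{proof}

When $L/R\to\infty$, the minimum in \eqref{eq:up2} is at most $(L/R)^{(1+o(1))(R-1)}$. The second statement therefore identifies the leading constant in the exponent, under SETH, even when the rank grows.

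\subsection{Low-rank surrogates}

The closed form at rank one exists because $\ten M^{*-1}$ then has rank one. A natural way to extend it is to substitute, in the formula of \cite{LDLLP}, a \emph{surrogate} $\ten Y$ whose entries satisfy $1/(2m_{\bi})\le y_{\bi}\le2/m_{\bi}$. This gives $\FIM$ within a factor of two in every direction, with one closed-form term for each rank one term of $\ten Y$. For this approach, the powers $R-1$ and $2/3$ are lower bounds without any complexity hypothesis.

\begin{theorem}\label{thm:surrogate}
\begin{enumerate}
\item For all integers $R,B\ge2$ there is a model of order two and rank $R$, with $L=O(R^2B\log B)$, for which every surrogate has rank at least $B^{R-1}$.
\item For every sufficiently large power of two $n$ there is a model with $2n$ binary modes, $R=2n$ and $\Lambda=O(n^{3/2})$, for which every surrogate has CP rank $2^{\Omega(n)}$.
\end{enumerate}
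\end{theorem}

\begin{proof}
In both cases a cell is a pair $(\bx,\bx')$, and $\mu_r=2^{y_r(\bx-\bx')}$ for linear forms $y_r$. Suppose a set $\mathcal K$ satisfies $\max_ry_r(\bx-\bx')\ge\log(4R|\mathcal K|)$ for all distinct $\bx,\bx'\in\mathcal K$. Restrict a surrogate to $\mathcal K\times\mathcal K$. The resulting matrix has diagonal entries at least $1/(2R)$, and its other entries are positive and at most $1/(2R|\mathcal K|)$. It is strictly diagonally dominant, so the surrogate has rank at least $|\mathcal K|$.

For the first statement, index each mode by $\mathcal K=[B]^{R-1}$, and put $\gamma=\lceil\log(4R|\mathcal K|)\rceil$. Take $y_r(\bz)=\gamma z_r$ for $r<R$ and $y_R=-\sum_{r<R}y_r$. The condition holds, and $L\le2\gamma RB$.

For the second, let $\bx,\bx'\in\{0,1\}^n$, with one mode for each bit. By the Gilbert--Varshamov bound, there is a set $\mathcal K$ of $2^{\Omega(n)}$ words at mutual Hamming distance at least $n/4$. Let the coefficient vectors of the $y_r$ be the $2n$ signed Hadamard rows, multiplied by $\lceil4\sqrt n\rceil$. By \eqref{eq:hadamard}, $\max_ry_r(\bx-\bx')\ge2n\ge\log(4R|\mathcal K|)$ for distinct words. Each mode has $\Lambda_p\le2\lceil4\sqrt n\rceil$.
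\end{proof}

\section{Discussion}\label{sec:discussion}

The Poisson and Gaussian information matrices of a CP model have the same null space, so questions about their rank are the same question. Their Cram\'er--Rao bounds differ in cost. Under SETH, the dense formula of \cite{LDLLP} has the optimal exponent in the mode size, and each component beyond the first adds exactly one power of the latent range. Under ETH, the cost in terms of the factor range is exponential in $\Lambda^{2/3}$, up to logarithmic factors in the exponent. These are worst-case statements. We have not optimized the polynomial factors in Theorem~\ref{thm:upper}, and we claim no practical gain at small orders.

Two questions remain. The hard models of Theorem~\ref{thm:range} have individual ranges $\Lambda_p$ that grow with $n$. When all factor entries lie in a fixed positive interval, we therefore do not know whether the bound $2^{O((P\log S)^{2/3})}\poly(S,1/\varepsilon)$ can be replaced by a polynomial. We also do not know the best constant in the exponent of $(1+L/R)^{\Theta(R)}$ when $L/R$ stays bounded.

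\appendix
\section{Bit Complexity in Lemma~\ref{lem:sampling}}\label{app:bits}

The latent range can be exponential in $S$. To keep the power $R-1$, we must avoid spending $L$ bit operations on each prefix.

A list contains at most $\prod_pN_p\le2^S$ prefixes, so sorting costs a factor polynomial in $S$. Every sampling probability is a power of two that is at least $2^{-S}$. Hence every weight is a power of two in $[1,2^{PS}]$. Each $\mu_{r,\bi}$ is stored exactly, with a mantissa and an exponent of $O(S)$ bits.

\paragraph{Leverage scores.}
Fix a group $\Gamma$. An invertible linear change of coordinates does not alter leverage scores. Divide each $\vct\phi_{\bi}$ by a power of two within a factor of two of $\mu_{1,\bi}$. Then multiply the coordinates belonging to component $r$ by a suitable power of two that depends only on $r$ and $\Gamma$. Since $\Gamma$ has diameter at most $g$, this produces integer vectors $\vct n_{\bi}$ with entries of $O(S+g)$ bits. In the new coordinates, $\bz_{\bi}$ is a positive multiple of $\vct n_{\bi}$. Round that multiple down to a power of two $s_{\bi}$. The leverage score of $s_{\bi}\vct n_{\bi}$ is at least $\tau_{\bi}/4$.

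Scan the prefixes in order of decreasing $s_{\bi}$, retaining a vector whenever it is independent of those already retained. This gives a basis $\vct n_{\bi_1},\dots,\vct n_{\bi_d}$ of their span, with $d\le D$. Write $\vct n_{\bi}=\sum_kc_{\bi,k}\vct n_{\bi_k}$. By Cramer's rule the coefficients have $\poly(S,g)$ bits. By the order of the scan, $c_{\bi,k}=0$ unless $s_{\bi_k}\ge s_{\bi}$.

In the basis $(s_{\bi_k}\vct n_{\bi_k})_k$, the vector $s_{\bi}\vct n_{\bi}$ therefore has coordinates $\vct\zeta_{\bi}=(c_{\bi,k}s_{\bi}/s_{\bi_k})_k$ bounded by $2^{\poly(S,g)}$. The unit vectors occur among the $\vct\zeta_{\bi}$, so $\sum_{\bi}\vct\zeta_{\bi}\vct\zeta_{\bi}^\top\succeq\mat I$. This remains true after rounding the coordinates to a fixed number of binary places. Both inverses have norm at most one, so $\poly(S,g)$ places suffice to change each leverage score by at most $1/|\Gamma|$.

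Compute the scores $\tau'_{\bi}$ of the rounded vectors exactly, and put $\hat\tau_{\bi}=4(\tau'_{\bi}+1/|\Gamma|)$. Then $\hat\tau_{\bi}\ge\max\{\tau_{\bi},1/|\Gamma|\}$ and $\sum_{\bi}\hat\tau_{\bi}\le4(D+1)$. The time used is $|\Gamma|\poly(S,g)$.

\paragraph{The final matrix.}
Each entry of $\widetilde\FIM$ is a sum of positive floating-point numbers with mantissas of $\poly(S,1/\varepsilon)$ bits. All their exponents lie in one interval of length $O(L)+\poly(S,1/\varepsilon)$. Add the terms in order of increasing exponent. Each addition then touches only the leading $\poly(S,1/\varepsilon)$ bits of the sum, apart from writing out the gaps between exponents once. After a common power of two is removed, $\widetilde\FIM$ is an integer matrix with entries of $O(L)+\poly(S,1/\varepsilon)$ bits.

It remains to solve $\widetilde\FIM\bv=\nabla\psi$. The value of \eqref{eq:crb} is $\nabla\psi^\top\bv$ if there is a solution, and is infinite otherwise. Fraction-free elimination with fast integer multiplication does this in time $(1+L)\poly(S,1/\varepsilon)$, since $\log(2+L)=O(S)$.

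\end{document}
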